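# Complete Adaptation in Semiparametric GARCH Models: Almost Everywhere, but Never Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the GARCH(1,1) model with unknown innovation density, Drost and Klaassen (1997) estimate the two autoregression parameters adaptively and conclude that location and scale prevent adaptation for the whole parameter. However, location and scale are defined only after a standardization of the density has been chosen. We determine what this choice can achieve.

Assume, as they do, strict stationarity, finite Fisher information, and a preliminary $\sqrt n$-consistent estimator. For every prior on the density we construct a standardization under which all four parameters are estimated regularly and adaptively at almost every density. For every $\epsilon>0$, another standardization gives pointwise efficiency at least $1-\epsilon$ at every density.

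No standardization and no estimator give efficiency one everywhere. In the generalized $t$ family, adaptation almost everywhere forces errors above $M/\sqrt n$, with probability exceeding $1/4$, on sets of shapes of measure at least $cM^{-1/2}n^{-1/4}$, for infinitely many $n$. Both exponents are sharp. If regularity is required everywhere, no standardization improves on the worst-case efficiency of the mean and standard deviation over the symmetric densities at which these reach a given efficiency.

Keywords: adaptivity, GARCH, standardization of innovations, lower bounds, Lusin theorem for gradients.

## 1 Introduction.

The innovations of GARCH models fitted to financial returns are rarely normal, and their density is best treated as unknown. One then asks whether the Euclidean parameter can be estimated adaptively, that is, as precisely as with a known density. Engle and González-Rivera (1991) found that it cannot when the innovations have mean zero and variance one. Linton (1993) obtained partial adaptivity for ARCH models by a reparametrization.

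For GARCH, the basic result is due to Drost and Klaassen (1997) [DK from here on], who build on Drost, Klaassen, and Werker (1997). They write the innovations as $\mu+\sigma\varepsilon_t$, where $\varepsilon_t$ has location zero and scale one, and they estimate the autoregression parameters $(\alpha,\beta)$ adaptively. They conclude that $(\mu,\sigma)$ rules out adaptation for the whole parameter. Since they want to avoid moment conditions, they leave the meaning of location and scale open. Could some definition of these two quantities remove the obstruction?

The literature answers this for particular definitions. González-Rivera (1997) and González-Rivera and Drost (1999) describe the efficiency loss under the moment standardization and the special densities at which it disappears. Berkes and Horváth (2004) standardize by a non-Gaussian quasi-likelihood, which is efficient when it is correctly specified. Fan, Qi, and Xiu (2014) convert such estimators to the variance standardization. In the i.i.d. setting, Stone (1975) adapts for location under symmetry, and Bickel and Lehmann (1975) propose choosing among location functionals by how well they can be estimated. It is also known that smooth orthogonal parametrizations are subject to integrability conditions [cf. Cox and Reid (1987)]. We know of no earlier result that covers all standardizations and all estimators.

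The answer depends on where adaptation is demanded and on whether the estimator has to be regular. The positive statements below use the assumptions of DK.

| Requirement | Answer |
|---|---|
| Regular and adaptive at almost every density, for a given prior | Possible (Theorem 3.1) |
| Efficiency at least $1-\epsilon$ at every density | Possible (Theorem 3.2) |
| Adaptive at every density | Impossible (Theorem 2.2) |
| Regular at every density, with efficiency bounded away from zero | Impossible (Theorem 2.1) |

Theorem 2.2 is our main lower bound. It assumes no regularity of the estimator and only measurability of the standardization. It shows that, in a family with two shape parameters, adaptation almost everywhere destroys $\sqrt n$-consistency at a generic shape. Together with Theorem 4.1, it identifies $n^{-1/4}$ as the smallest possible order of the set of shapes that are badly estimated at sample size $n$.

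Several ideas come from elsewhere. The construction for Theorem 3.1 follows the scheme of the Lusin theorem for gradients of Alberti (1991). That theorem has an almost everywhere version [Moonens and Pfeffer (2008)] and versions for other measures [Shaposhnikov (2010), Marchese and Schioppa (2019)]. Here we need an arbitrary measure on a space of densities, and the functional must also be estimable. The exponent in Theorem 2.2 is $1/2$ in terms of the resolution $n^{-1/2}$. It parallels the threshold $1/2$ of Alberti, Massaccesi, and Merlo (2025) for the fractional perimeter of tangency sets, although we do not use their theorem. We also use the translation argument of Bahadur (1964) and the selection among closed sets of Dembo and Peres (1994). Oscillating perturbations are a familiar source of negative results [cf. Klaassen (1979) and Ritov and Bickel (1990)].

Section 2 describes the model and states the lower bounds. Section 3 gives the two general constructions, and Section 4 gives an explicit example attaining the order $n^{-1/4}$. Section 5 concludes. The longer proofs are in the Appendix.

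## 2 Standardizations and Lower Bounds.

We observe $y_1,\dots,y_n$, where

$$y_t=h_t^{1/2}\xi_t,\qquad h_{t+1}=1+\beta h_t+\alpha y_t^2. \tag{2.1}$$

Here $\nu=(\alpha,\beta)^\top\in(0,\infty)^2$, the starting value $h_1>0$ is a known constant, and the $\xi_t$ are i.i.d. with density $f$. The law of the data is $P_{\nu,f}$. For any trial value of $\nu$, the recursion defines $h_t(\nu)$, the residuals $\xi_t(\nu)=y_t/h_t(\nu)^{1/2}$, and $Q_t(\nu)=\frac12\partial\log h_t(\nu)/\partial\nu$. We drop the argument at the true value.

ASSUMPTION A $\quad E_f\log(\beta+\alpha\xi^2)<0$.

ASSUMPTION B $\quad f$ belongs to the class $\mathcal F$ of absolutely continuous densities with $\int(1+x^2)(f'/f)^2f<\infty$.

Write

$$\psi_f(x)=-\big(f'/f(x),\ 1+xf'/f(x)\big)^\top,\qquad J_f=E_f\psi_f\psi_f^\top,\qquad \tilde\psi_f=J_f^{-1}\psi_f .$$

The class $\mathcal F$ is a complete separable metric space under $\rho(f,g)=\|\sqrt f-\sqrt g\|_{\mathcal H}$, where $\|v\|_{\mathcal H}^2=\int\{v^2+(1+x^2)v'^2\}$.

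Identify $\eta=(\mu,\sigma)^\top$, $\sigma>0$, with the map $x\mapsto\mu+\sigma x$, and let $\eta f$ be the image of $f$ under this map. A *standardization* is a Borel map $T:\mathcal F\to\mathbb R\times(0,\infty)$ such that

$$T(\eta f)=\eta\circ T(f)\quad\text{for all }\eta,f. \tag{2.2}$$

Given $T$, the Euclidean parameter is $\theta=(\nu,\eta)$ with $\eta=T(f)$. The nuisance parameter is $g=\eta^{-1}f$, which has location zero and scale one. This is the model of DK.

We use the following results of DK [Theorem 2.1, (A.1)–(A.3), and Proposition A.2]. Under Assumptions A and B, the model with $g$ known is locally asymptotically normal (LAN), with nonsingular information matrix $I$. The scores for $\nu$ and $\eta$ are

$$Q_t\psi_{f,2}(\xi_t)\quad\text{and}\quad (A_\eta^{\top})^{-1}\psi_f(\xi_t),\qquad\text{where } A_\eta=\begin{pmatrix}1&\mu\\0&\sigma\end{pmatrix}.$$

For $\nu_n=\nu+O(n^{-1/2})$, the laws $P_{\nu_n,f}$ and $P_{\nu,f}$ are mutually contiguous and, in probability,

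$$\begin{gathered}\frac1n\sum Q_t(\nu_n)\to q,\qquad \frac1n\sum(Q_t-q)(Q_t-q)^\top\to\Sigma>0,\qquad n^{-1/2}\max_t|Q_t|\to0,\\ \sum\{h_t(\nu_n)/h_t-1-2Q_t^\top(\nu_n-\nu)\}^2\to0.\end{gathered} \tag{2.3}$$

Splitting $Q_t$ into $Q_t-q$ and $q$ separates the scores into two uncorrelated parts. This gives

$$LI^{-1}L^\top=\begin{pmatrix}(J_{f,22}\Sigma)^{-1}&0\\0&A_\eta J_f^{-1}A_\eta^\top\end{pmatrix},\qquad L=\begin{pmatrix}I_2&0\\ \eta q^\top&I_2\end{pmatrix}. \tag{2.4}$$

An estimator $\hat\theta_n$, with $\hat\sigma_n>0$, has *efficiency at least $e$* at $(\nu,f)$ if $\sqrt n(\hat\theta_n-\theta)$ converges in law to $N(0,V)$ with $eV\le I^{-1}$. It is *completely adaptive* at $(\nu,f)$ if this holds with $e=1$.

The estimator is *regular along* a Hellinger differentiable curve $(f_r)$ in $\mathcal F$, with $f_0=f$, if the limit law is unchanged when $(\nu,f)$ and $\theta$ are replaced by $(\nu_n,f_{r_n})$ and $(\nu_n,T(f_{r_n}))$, for any $\nu_n-\nu=O(n^{-1/2})$ and $r_n=O(n^{-1/2})$. It is *regular* at $(\nu,f)$ if it is regular along all such curves.

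Our first bound concerns regular estimators. Let $f$ be symmetric about zero, with variance $m_2$ and finite kurtosis $\kappa$. The sample mean and standard deviation, which are the Gaussian quasi-likelihood estimators of $\eta$, have efficiency

$$e_Q(f)=\min\Big\{\frac1{m_2J_{f,11}},\ \frac4{(\kappa-1)J_{f,22}}\Big\}.$$

Let $\mathcal C_e$ be the class of such $f\in\mathcal F$ with $e_Q(f)\ge e$.

**Theorem 2.1** *Let $\alpha+\beta<1$ and $0<e<1$, and let $T$ be any standardization. Suppose that, at every $f\in\mathcal C_e$ satisfying Assumption* A, *$\hat\theta_n$ has efficiency at least $e^*$ and is regular along curves in $\mathcal C_e$ with bounded fourth moments. Then $e^*\le e$.*

The moment standardization attains $e^*=e$; see Section 3. Letting $e\to0$ shows that an estimator which is regular everywhere has worst-case efficiency zero.

We now drop regularity. Consider the generalized $t$ densities of McDonald and Newey (1988),

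$$f_\gamma(x)\propto(1+|x|^{1/a})^{-(a+b)},\qquad\gamma=(a,b)\in\Gamma=(0,1)\times(0,\infty).$$

The choice $a=1/2$ gives the rescaled Student densities. Let $f_{s,\gamma}(x)=e^{-s}f_\gamma(e^{-s}x)$, and let $\mathcal I(\gamma)$ be the Fisher information for $(s,a,b)$. The coefficients of the regression of the shape scores on the scale score are

$$\omega(\gamma)=(\mathcal I_{sa},\mathcal I_{sb})^\top/\mathcal I_{ss}.$$

They can be computed exactly. Under $f_\gamma$, the variable $X=|\xi|^{1/a}/(1+|\xi|^{1/a})$ has the Beta$(a,b)$ law, and the scale score is $(a+b)X/a-1$. Its variance is $\mathcal I_{ss}=b/\{a(a+b+1)\}$. Differentiating this score in $a$ and $b$ at fixed $\xi$, and taking minus the expectations, yields

$$\omega_1=1+\frac1{a+b}+\Psi(a+1)-\Psi(b+1),\qquad\omega_2=-\frac ab\Big(1+\frac1{a+b}\Big),$$

where $\Psi$ is the digamma function. Hence

$$\frac{\partial\omega_2}{\partial a}-\frac{\partial\omega_1}{\partial b}=\sum_{k\ge1}\frac1{(b+k)^2}-\frac1b<0. \tag{2.5}$$

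For a smooth standardization, adaptivity would require $\log T_2(f_\gamma)$ to have gradient $\omega$, which (2.5) forbids. A rough standardization can have this gradient almost everywhere. The next theorem gives the price. For fixed $\nu$ and $s$, put

$$\mathcal B_n(M)=\Big\{\gamma:\ P_{\nu,f_{s,\gamma}}\big(\sqrt n\,|\log\hat\sigma_n-\log T_2(f_{s,\gamma})|>M\big)>\tfrac14\Big\}.$$

**Theorem 2.2** *Fix $\nu$, an open interval $\Lambda$, and an open set $U\subset\Gamma$, such that Assumption* A *holds for all $f_{s,\gamma}$ with $(s,\gamma)\in\Lambda\times U$. Let $T$ be any standardization. Suppose that $\hat\theta_n$ is completely adaptive at $(\nu,f_{s,\gamma})$ for Lebesgue almost every $(s,\gamma)\in\Lambda\times U$.*

(i) *For every closed square $K\subset U$ there is a constant $c_K>0$, depending on $K$ only, such that for all $s\in\Lambda$ and $M\ge1$,*

$$\limsup_{n\to\infty}\ n^{1/4}\,\mathrm{Leb}(\mathcal B_n(M)\cap K)\ \ge\ c_KM^{-1/2}. \tag{2.6}$$

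(ii) *The points of $\Lambda\times U$ at which $\hat\sigma_n$ is $\sqrt n$-consistent form a set of the first Baire category.*

*In particular, complete adaptation at all points of a nonempty open part of the family is impossible.*

## 3 Completely Adaptive Estimators.

Like DK, we start from a preliminary estimator.

ASSUMPTION C $\quad$ A given estimator of $\nu$ is $\sqrt n$-consistent at $(\nu,f)$.

If $E_f\xi^4<\infty$, the Gaussian quasi-likelihood estimator qualifies, when computed over a compact set with the true value in its interior [Francq and Zakoïan (2004)]. Under Assumptions A–C, Theorem 3.1 of DK and the discussion preceding it provide an estimator $\hat\nu_n$, not depending on $f$, with

$$\sqrt n(\hat\nu_n-\nu)=(J_{f,22}\Sigma)^{-1}n^{-1/2}\sum(Q_t-q)\psi_{f,2}(\xi_t)+o_P(1). \tag{3.1}$$

Let $\bar\nu_n$ be a nearest point to $\hat\nu_n$ in the grid $n^{-1/2}\mathbb N^2$, and put $\bar q_n=n^{-1}\sum Q_t(\bar\nu_n)$. Given an estimator $T_n$ of $T(f)$ for i.i.d. samples, we use $\hat\theta_n=(\hat\nu_n,\hat\eta_n)$ with

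$$\hat\eta_n=\exp\{\bar q_n^\top(\bar\nu_n-\hat\nu_n)\}\;T_n\big(\xi_1(\bar\nu_n),\dots,\xi_n(\bar\nu_n)\big). \tag{3.2}$$

**Proposition 3.1** *Let Assumptions* A–C *hold and put $\eta=T(f)$. Suppose that, for i.i.d. samples from $f$, $T_n$ is asymptotically linear for $\eta$, with a centered square integrable influence function $\chi$ satisfying $E_f\chi\psi_f^\top=A_\eta$. Then $\sqrt n(\hat\theta_n-\theta)$ converges in law to $N(0,V)$, where*

$$LVL^\top=\mathrm{diag}\big((J_{f,22}\Sigma)^{-1},\ E_f\chi\chi^\top\big).$$

*The estimator is regular along every curve, with score $\dot l$, along which $T$ has derivative $E_f\chi\dot l$.*

By (2.4), complete adaptation holds if $\chi=A_\eta\tilde\psi_f$.

As a first application, standardize densities of finite variance by their mean and standard deviation. For $f\in\mathcal C_e$, the sample versions have $\chi(x)=(x,(x^2-\sigma^2)/2\sigma)^\top$, so (3.2) has efficiency $e_Q(f)\ge e$. The first two moments are differentiable along Hellinger differentiable curves with bounded fourth moments. Thus Theorem 2.1 is sharp.

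**Theorem 3.1** *Let $\Pi$ be any Borel probability measure on $\mathcal F$. There exist a standardization $T$, continuous in the Kolmogorov distance, an estimator $\hat\theta_n$, and an affinely invariant set $\mathcal F_\Pi\subset\mathcal F$ with $\Pi(\mathcal F_\Pi)=1$, such that the following holds at every $(\nu,f)$ satisfying Assumptions* A–C. *The estimator is consistent, and if $f\in\mathcal F_\Pi$ it is regular and completely adaptive, with $V=I^{-1}$.*

The prior may have full support, and no symmetry is imposed. By mixing priors, one standardization serves almost all members of countably many parametric families at once. Regularity holds along all Hellinger differentiable curves, including those that leave $\mathcal F_\Pi$. Hence, under this standardization, the semiparametric information bound for the whole of $\theta$ equals the parametric bound at almost every density.

The exceptional set can be removed at an arbitrarily small cost in efficiency.

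**Theorem 3.2** *For every $\epsilon\in(0,1)$ there exist a standardization and an estimator with efficiency at least $1-\epsilon$ at every $(\nu,f)$ satisfying Assumptions* A–C.

By Theorem 2.2, one cannot take $\epsilon=0$. By Theorem 2.1, such an estimator cannot be regular everywhere.

## 4 An Example with Generalized $t$ Innovations.

The bound (2.6) is attained by an explicit standardization. Partition $\Gamma$ into countably many half-open dyadic squares whose closures lie in $\Gamma$. For $\gamma$ in one of these, join the centers of the successively smaller dyadic squares containing $\gamma$, starting with that square. This gives a polygonal path of finite length ending at $\gamma$. Let $\tau(\gamma)$ be the line integral of $\omega$ along it.

The parameters of $\eta f_\gamma$ are identifiable: they are determined by the center of symmetry, the behavior at the mode, and the tail exponent. So we may define

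$$T(\eta f_\gamma)=\eta\circ(0,e^{\tau(\gamma)}). \tag{4.1}$$

Outside this family, let $T$ equal the standardization (A.4) of the Appendix.

**Theorem 4.1** *For the standardization* (4.1) *there is an estimator with the following properties.*

(i) *For almost every $\gamma$, it is completely adaptive at every $(\nu,\eta f_\gamma)$ satisfying Assumptions* A–C.

(ii) *Fix $\nu$, $s$, and a nonempty open set $U\subset\Gamma$ on which $(\nu,f_{s,\gamma})$ satisfies Assumptions* A–C. *There are a square $K\subset U$ and constants $C$ and $M_0$ such that, for all $M\ge M_0$,*

$$\limsup_{n\to\infty}\ n^{1/4}\,\mathrm{Leb}(\mathcal B_n(M)\cap K)\le CM^{-1/2}.$$

PROOF: We work within one square of the partition. If $\gamma$ and $\gamma'$ lie in the same dyadic subsquare of side $2^{-k}$, their paths agree up to its center. Thus $\tau(\gamma')-\tau(\gamma)$ is the integral of $\omega$ along a path from $\gamma$ to $\gamma'$ of length $O(2^{-k})$. Since $\omega$ is Lipschitz there,

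$$|\tau(\gamma')-\tau(\gamma)-\omega(\gamma)^\top(\gamma'-\gamma)|\le C_14^{-k}. \tag{4.2}$$

By the Borel–Cantelli lemma, almost every $\gamma$ is farther than $2^{-3k/2}$ from the grid lines of mesh $2^{-k}$, for all large $k$. At such $\gamma$, the left side of (4.2) is $O(|\gamma'-\gamma|^{4/3})$. So $\tau$ is differentiable there, with gradient $\omega$.

The four-parameter i.i.d. model is regular. Its information matrix is nonsingular because the location score is odd, while the other three scores span, modulo constants, the independent even functions $X$, $\log(1-X)$, and $X\log\{X/(1-X)\}$. An identifiable regular parametric model has an estimator that is asymptotically linear in the efficient influence function at every point [Bickel, Klaassen, Ritov, and Wellner (1993), Section 2.5]. Denote it by $(\tilde\mu_n,\tilde s_n,\tilde\gamma_n)$, and use (3.2) with

$$T_n=\big(\tilde\mu_n,\ \exp\{\tilde s_n+\tau(\tilde\gamma_n)\}\big)^\top.$$

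Let $\dot l$ be the score for $(s,a,b)$. Where $\nabla\tau=\omega$, the influence function of $\tilde s_n+\tau(\tilde\gamma_n)$ is $(1,\omega^\top)\mathcal I^{-1}\dot l=\dot l_s/\mathcal I_{ss}$. The location score is orthogonal to the others. Therefore $\chi=A_{T(f)}\tilde\psi_f$, and Proposition 3.1 gives (i).

For (ii), write $\log\hat\sigma_n=\hat s_n+\tau(\hat\gamma_n)$. Here $\hat\gamma_n$ and $\hat s_n$ are computed from the residuals, and $\hat s_n$ includes the correction in (3.2). Both are $\sqrt n$-consistent at every $\gamma\in U$, by the first paragraph of the proof of Proposition 3.1. So the sets

$$\big\{\gamma\in U:\ P_{\nu,f_{s,\gamma}}\big(\sqrt n\,|(\hat s_n,\hat\gamma_n)-(s,\gamma)|>m\big)\le\tfrac14\ \text{ for all }n\big\},\qquad m\in\mathbb N,$$

cover $U$. They are relatively closed, by continuity of the laws in total variation and Fatou's lemma. By Baire's theorem, one of them contains a dyadic square $K$, which we take inside one square of the partition.

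Let $M\ge M_0=2m(1+\sup_K|\omega|)$. For large $n$, let $k$ be the least integer with $C_14^{-k}\le M/(2\sqrt n)$. By (4.2), no point of $K$ farther than $m/\sqrt n$ from the grid lines of mesh $2^{-k}$ belongs to $\mathcal B_n(M)$. The remaining points have measure $O(2^kn^{-1/2})=O(M^{-1/2}n^{-1/4})$. □

## 5 Conclusions.

The restriction of adaptivity to $(\alpha,\beta)$ in DK depends on how the innovations are standardized. With a suitable standardization, the whole parameter is adaptively estimable at almost every density, or nearly so at every density. Exact adaptation everywhere is impossible, already with two unknown shape parameters. The smallest possible order of the badly estimated set is then $n^{-1/4}$.

These results describe limits of the asymptotic theory, and we do not propose the constructions for empirical use. Changing the standardization changes the meaning of $(\mu,\sigma)$. It does not improve the estimation of a fixed quantity such as $E\xi^2$. For a statistician who insists on regularity everywhere, Theorem 2.1 confirms the conclusion of DK for every standardization.

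## A Appendix.

We prove the lower bounds first. They rest on the following form of the Neyman–Pearson lemma, in which $\Phi$ is the standard normal distribution function.

**Proposition A.1** *Let an i.i.d. model be Hellinger differentiable at $x$, with information $\mathcal I$, and let $\sqrt n(x_n-x)\to h$. Let $v>0$. Suppose that statistics $Z_n$ and numbers $t_n,t_n'$ satisfy*

$$\limsup_nP_x\big(\pm\sqrt n(Z_n-t_n)\ge z\big)\le\Phi(-z/\sqrt v)$$

*for both signs and all rational $z>0$, and likewise with $(x_n,t_n')$ in place of $(x,t_n)$. Then $\limsup n(t_n'-t_n)^2\le v\,h^\top\mathcal Ih$. The same holds along subsequences.*

PROOF: Otherwise $\sqrt n|t'_n-t_n|\ge2z$ along a subsequence, for a rational $z$ with $4z^2>v\,h^\top\mathcal Ih$. Test $x$ against $x_n$ according to which of $t_n,t_n'$ is closer to $Z_n$. The sum of the error probabilities is asymptotically at most $2\Phi(-z/\sqrt v)$. By LAN, the smallest possible sum tends to the larger number $2\Phi(-\frac12\sqrt{h^\top\mathcal Ih})$. □

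With $\nu$ fixed, the data are equivalent to $\xi_1,\dots,\xi_n$. We apply the proposition to

$$Z_n=\log\hat\sigma_n+\Big(n^{-1}\sum Q_t\Big)^\top(\hat\nu_n-\nu).$$

Suppose that $f$ is symmetric about zero, so that $J_f$ is diagonal, and that $\hat\theta_n$ has efficiency at least $e$. Then (2.3) and the last diagonal entry of (2.4) give

$$\sqrt n\{Z_n-\log T_2(f)\}\xrightarrow{D}N(0,v),\qquad v\le1/(eJ_{f,22}). \tag{A.1}$$

If $\hat\theta_n$ is regular along a curve, then so is $Z_n$, by contiguity.

PROOF OF THEOREM 2.1: Suppose $e^*>e$, and choose $e'$ with $e<e'<\min(e^*,1)$. Let $\varphi$ be the standard normal density. Take a smooth even function $w$, supported in $2\le|x|\le3$, with $1+\frac14\int w^2\varphi=1/e'$. Define

$$f_{k,r}(x)\propto\varphi(e^{-r}x)\exp\{k^{-1}w(e^{-r}x)\cos(k\log|x|)\},\qquad|r|\le1.$$

As $r$ varies, the envelope is rescaled while the oscillation stays in place. Nevertheless $f_{k,2\pi/k}$ is exactly $f_{k,0}$ rescaled by $e^{2\pi/k}$. By (2.2), the function $\tau(r)=\log T_2(f_{k,r})$ therefore satisfies

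$$\tau(2\pi/k)-\tau(0)=2\pi/k. \tag{A.2}$$

Put $y=e^{-r}x$. The score for $r$ is $y^2-1+O(1/k)$, so its information $\mathcal I_{k,r}$ tends to $2$ as $k\to\infty$. The scale score is $y^2-1+w(y)\sin(k\log|x|)+O(1/k)$. The Riemann–Lebesgue lemma gives

$$J_{22}\to2+\tfrac12\int w^2\varphi=2/e',\qquad m_2J_{11}\to1+\tfrac12\int w^2y^{-2}\varphi\le1/e',\qquad\kappa\to3.$$

All these limits are uniform in $r$. For large $k$ the curve thus lies in $\mathcal C_e$. Assumption A holds for $0\le r\le2\pi/k$, by Jensen's inequality and $\alpha+\beta<1$.

Fix a large $k$ and $r\in[0,2\pi/k]$. Given $r_i\to r$, apply Proposition A.1 along sample sizes $n_i\sim|r_i-r|^{-2}$, passing to subsequences as needed. Regularity and (A.1) yield

$$\limsup_{r'\to r}\frac{|\tau(r')-\tau(r)|}{|r'-r|}\le\Big(\frac{\mathcal I_{k,r}}{e^*J_{22}}\Big)^{1/2}\le c<1,$$

with $c$ independent of $r$, because the middle term tends to $(e'/e^*)^{1/2}$. So $\tau$ is $c$-Lipschitz on $[0,2\pi/k]$, contradicting (A.2). □

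PROOF OF THEOREM 2.2: Put $\tau(\gamma)=\log T_2(f_\gamma)$. At $x=(s,\gamma)$, the logarithm of the scale is $t(x)=s+\tau(\gamma)$. For the coordinate vectors $e_1,e_2$, define the *error* of a step of length $\ell$ by

$$\mathcal E_j(\gamma,\ell)=\tau(\gamma+\ell e_j)-\tau(\gamma)-\int_0^\ell\omega_j(\gamma+re_j)\,dr.$$

*Step 1. With $\ell_n=n^{-1/2}$, $\mathcal E_j(\cdot,\ell_n)/\ell_n\to0$ in measure on compact subsets of $U$.*

For rational $z>0$ and each sign, let $\pi_n(x)$ be the positive part of

$$P_x\big(\pm\sqrt n\{Z_n-t(x)\}\ge z\big)-\Phi\big(-z\,\mathcal I_{ss}(\gamma)^{1/2}\big).$$

By (A.1), $\pi_n\to0$ almost everywhere, and hence locally in $L^1$. By translation invariance, $\pi_n(\cdot+\ell_nh)\to0$ locally in $L^1$ for each fixed $h$. So every subsequence has a further subsequence along which, for almost every $x$, $\pi_n(x+\ell_nh)\to0$ for all $h\in\mathbb Q^3$, all rational $z>0$, and both signs.

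At such $x$, apply Proposition A.1 with $h=(r,e_j)$, $r\in\mathbb Q$, and $v=1/\mathcal I_{ss}$. Completing the square in $h^\top\mathcal Ih$ gives

$$\limsup\ \{r+\omega_j(\gamma)+\mathcal E_j(\gamma,\ell_n)/\ell_n\}^2\le\{r+\omega_j(\gamma)\}^2+c_j(\gamma),$$

where $c_j(\gamma)$ does not depend on $r$. Letting $r\to+\infty$ and $r\to-\infty$ shows that $\mathcal E_j(\gamma,\ell_n)/\ell_n\to0$ along the further subsequence. This proves the claim.

*Step 2. A step with a large error has an endpoint in $\mathcal B_n(M)$.*

From now on, constants $c_0,C_1,C_2,C_3$ depend on $K$ only. The Hellinger distance is Lipschitz in $\gamma\in K$. So there is a power of two $c_0\le1$ such that $|\gamma-\gamma'|\le c_0n^{-1/2}$ makes the total variation distance between the two $n$-sample laws less than $1/2$.

If neither point is in $\mathcal B_n(M)$, the events that $\log\hat\sigma_n$ is within $Mn^{-1/2}$ of $t(s,\gamma)$ and of $t(s,\gamma')$ must intersect. Hence $|\tau(\gamma)-\tau(\gamma')|\le2Mn^{-1/2}$.

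Put $N=2M/c_0+\sup_K|\omega|$. Call a step of length $\ell$ in $K$ *bad* if its error exceeds $N\ell$ in absolute value. If $\ell$ is a small power of two, every bad step has an endpoint in $\mathcal B_n(M)$, with $n=(c_0/\ell)^2$.

Let $\epsilon$ exceed the left side of (2.6), which we may assume finite. Then, for all small powers of two $\ell$, the starting points of bad steps have measure at most $C_1\epsilon\ell^{1/2}$.

*Step 3. Summation around a random loop.*

Choose $\gamma$ uniformly in the square concentric with $K$ and of half its side. Let $\ell\le\delta$ be small powers of two. Cut the oriented boundary of $\gamma+[0,\delta]^2$ into $4\delta/\ell$ steps, and sign their errors according to the orientation. The increments of $\tau$ cancel, so the signed errors sum to $-\oint\omega$. By Green's theorem and (2.5), this sum has absolute value at least $c\delta^2$, where $c>0$ depends on $K$ only.

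Let $W_\ell$ be the number of bad steps. Let $Y_\ell$ be the sum of the signed errors after each has been truncated to $[-N\ell,N\ell]$. Step 2 gives

$$EW_\ell\le C_2\epsilon\delta\ell^{-1/2}.$$

The error of a step of length $2\ell$ is the sum of the errors of its two halves. If neither half is bad, none of these three errors is truncated. Otherwise, the contribution of this step to $Y_{2\ell}-Y_\ell$ is at most $4N\ell$ in absolute value. Therefore

$$E|Y_{2\ell}-Y_\ell|\le4N\ell\,EW_\ell\le4C_2N\epsilon\delta\ell^{1/2}.$$

For fixed $\delta$, Step 1 and bounded convergence show that $E|Y_\ell|\to0$ as $\ell\to0$. Summing the last display over all finer scales gives

$$E|Y_\ell|\le10\,C_2N\epsilon\delta\ell^{1/2}.$$

Now either $W_\ell\ge1$, or nothing is truncated and $|Y_\ell|\ge c\delta^2$. By Markov's inequality,

$$1\le C_2\epsilon\big(\delta\ell^{-1/2}+10c^{-1}N\ell^{1/2}\delta^{-1}\big).$$

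Take $\ell$ small and $\delta$ within a factor two of $(N\ell)^{1/2}$. Then $1\le C_3\epsilon M^{1/2}$, which proves (i).

*Step 4. Category.*

Let $H_M$ be the set of $x\in\Lambda\times U$ such that $P_x(\sqrt n|\log\hat\sigma_n-t(x)|\le M)\ge3/4$ for all $n$. Every point of $\sqrt n$-consistency belongs to some $H_M$, $M\in\mathbb N$.

Suppose that $H_M$ is dense in an open box. Let $x$ be a point of the box at which $\hat\sigma_n$ is consistent, and take $x_i\in H_M$ with $x_i\to x$. For fixed $n$, the laws converge in total variation. It follows that $t(x_i)$ is bounded, and that any limit point $t^*$ satisfies

$$P_x\big(\sqrt n|\log\hat\sigma_n-t^*|\le M\big)\ge3/4\quad\text{for all }n.$$

Consistency forces $t^*=t(x)$, so $x\in H_M$. Thus $H_M$ has full measure in the box. By Fubini's theorem this contradicts (i). Every $H_M$ is therefore nowhere dense, which proves (ii). □

PROOF OF PROPOSITION 3.1: With probability arbitrarily close to one, $\bar\nu_n$ takes one of a bounded number of nonrandom values $\nu_n=\nu+O(n^{-1/2})$. Under $P_{\nu_n,f}$, the residuals $\xi_t(\nu_n)$ are i.i.d. with density $f$. By contiguity, every $o_P$ or $O_P$ statement about i.i.d. samples therefore holds for the residuals $\xi_t(\bar\nu_n)$.

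We claim that, for every centered $\phi\in L_2(f)$,

$$n^{-1/2}\sum\{\phi(\xi_t(\nu_n))-\phi(\xi_t)\}=-E_f[\phi\psi_{f,2}]\;q^\top\sqrt n(\nu_n-\nu)+o_P(1). \tag{A.3}$$

First let $\phi$ be a constant plus a smooth function of compact support. Write $\xi_t(\nu_n)=\xi_te^{-d_t}$. By (2.3), $\sum d_t^2=O_P(1)$ and $\sum|d_t-Q_t^\top(\nu_n-\nu)|=o_P(\sqrt n)$. The second derivative of $d\mapsto\phi(xe^{-d})$ is bounded uniformly in $x$. The martingale law of large numbers gives $n^{-1}\sum\xi_t\phi'(\xi_t)Q_t\to E_f[\xi\phi'(\xi)]q$, and partial integration gives $E_f[\xi\phi'(\xi)]=E_f[\phi\psi_{f,2}]$. A Taylor expansion now proves (A.3).

A general $\phi$ is an $L_2(f)$-limit of centered functions of this kind. The two normalized sums of the approximation error have small variance under $P_{\nu_n,f}$ and $P_{\nu,f}$, respectively. Contiguity completes the proof of (A.3).

Apply (A.3) to $\chi$, for which $E_f\chi\psi_{f,2}=\eta$. Together with (3.2) this yields

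$$\sqrt n\{\hat\eta_n-\eta+\eta q^\top(\hat\nu_n-\nu)\}=n^{-1/2}\sum\chi(\xi_t)+o_P(1).$$

The limit law follows from (3.1), (2.3), and the martingale central limit theorem.

For regularity we may assume that $\sqrt n(\nu_n-\nu)\to z$ and $\sqrt nr_n\to r$. Pass from $P_{\nu,f}$ to $P_{\nu_n,f_{r_n}}$ through $P_{\nu_n,f}$. The two LAN expansions and (A.3) show that these laws are contiguous, with log-likelihood ratio

$$n^{-1/2}\sum\{z^\top Q_t\psi_{f,2}(\xi_t)+r\dot l(\xi_t)\}+\text{constant}+o_P(1).$$

By Le Cam's third lemma, the limit of $\sqrt n(\hat\nu_n-\nu)$ is shifted by $z$, and that of $n^{-1/2}\sum\chi(\xi_t)$ by $\eta q^\top z+rE_f\chi\dot l$. So the limit of $\sqrt n(\hat\eta_n-\eta)$ is shifted by $rE_f\chi\dot l$, as required. □

The remaining proofs modify a simple initial standardization. We identify densities $f,g$ with their distribution functions $F,G$, and write $d$ for the Kolmogorov distance. Let $w_0$ be a smooth probability density that is positive exactly on $(1/4,3/4)$, with distribution function $W_0$. Define

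$$T^0(F)=\Big(\int\{1_{x>0}-W_0(F(x))\}\,dx,\ \int w_0(F(x))\,dx\Big)^\top. \tag{A.4}$$

This map is equivariant. Its second component is positive if $F$ is continuous, or is the empirical distribution function $F_n$ of $n\ge2$ distinct points.

Put $\iota=(0,1)^\top$ and $F^\circ=T^0(F)^{-1}F$. Let $\mathcal G=\{g\in\mathcal F:T^0(g)=\iota\}$, a closed subset of $\mathcal F$. Every Borel map $u$ with values in $\mathbb R\times(0,\infty)$ defines a standardization

$$T(F)=T^0(F)\circ u(F^\circ)=u(F^\circ)+A_{u(F^\circ)}\{T^0(F)-\iota\}. \tag{A.5}$$

Our estimators $T_n$ will be equivariant, so it suffices to study them at $g\in\mathcal G$.

Let $\mathcal S$ be the class of $\mathbb R^2$-valued functions that are a constant plus a smooth function of compact support. Write $\|\phi\|_g^2=E_g|\phi-E_g\phi|^2$.

**Proposition A.2** *Let $g\in\mathcal G$, $\Delta=d(F,G)$, and $\zeta=T^0(F)-\iota$. There are positive constants $\Delta_g,C_g$, depending on $g$ only, and $N_\phi\ge\sup|\phi|$, depending on $\phi\in\mathcal S$ only, such that for $\Delta\le\Delta_g$,*

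$$|\zeta|+d(F^\circ,G)\le C_g\Delta,\qquad\Big|\zeta-\int\chi_g\,dF\Big|\le C_g\Delta^2, \tag{A.6}$$

$$\Big|\int\phi\,d(F^\circ-G)-\int\phi\,d(F-G)+E_g[\phi\psi_g^\top]\zeta\Big|\le C_gN_\phi\Delta^2. \tag{A.7}$$

*Here $\chi_g$ is centered, is bounded locally uniformly in $g$, and satisfies $E_g\chi_g\psi_g^\top=I_2$.*

PROOF: For $\Delta\le1/8$, the integrands in (A.4) at $F$ and $G$ differ only on the bounded interval where $1/8\le G\le7/8$. A Taylor expansion gives the assertions on $\zeta$, with

$$\chi_g(x)=\int\big(-w_0(G(z)),\ w_0'(G(z))\big)^\top\{1_{x\le z}-G(z)\}\,dz.$$

Since $E_g[1_{\xi\le z}\psi_g^\top]=-(1,z)g(z)$, partial integration and $T^0(g)=\iota$ give $E_g\chi_g\psi_g^\top=I_2$.

Assumption B implies that $(1+|x|)g(x)$ is bounded. Together with $F^\circ(x)=F(\zeta_1+(1+\zeta_2)x)$, this bounds $d(F^\circ,G)$.

Finally, uniformly in $x$,

$$\phi\Big(\frac{x-\zeta_1}{1+\zeta_2}\Big)=\phi(x)-(\phi'(x),x\phi'(x))\zeta+O(|\zeta|^2).$$

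The matrix $(\phi',x\phi')$ has bounded variation, and its mean under $g$ is $E_g\phi\psi_g^\top$. Integration with respect to $F$ gives (A.7). □

PROOF OF THEOREM 3.1: Replace $\Pi$ by its image on $\mathcal G$ under $f\mapsto f^\circ$. Call $v$ a *cylinder function* if $v(F)$ is a smooth function of finitely many integrals $\int\varphi_j\,dF$, with the $\varphi_j$ smooth and compactly supported. If $v$ is $\mathbb R^2$-valued, the chain rule gives $\nabla v(g)\in\mathcal S$ such that

$$v(F)-v(G)=\int\nabla v(g)\,d(F-G)+O(d(F,G)^2).$$

*Step 1. Construction.*

We define cylinder functions $u_1,u_2,\dots$ inductively. Put $U_k=\iota+u_1+\dots+u_k$ and

$$R_k(g)=A_{U_k(g)}\tilde\psi_g-\nabla U_k(g).$$

Suppose that $U_{k-1}$ is given. The sets $\{g:\|R_{k-1}(g)-\phi\|_g<8^{-k}/2\}$, $\phi\in\mathcal S$, are $\rho$-open and cover $\mathcal G$. By separability and inner regularity, there are finitely many disjoint compact sets $K_i$, of total mass at least $1-2^{-k}$, and functions $\phi_i\in\mathcal S$, such that

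$$\|R_{k-1}(g)-\phi_i\|_g<8^{-k}/2\quad\text{for }g\in K_i.$$

By compactness, finitely many test functions separate the $K_i$. Hence there are $\delta_k>0$ and cylinder functions $c_i$, with values in $[0,1]$ and disjoint supports, such that $c_i(F)=1$ whenever $d(F,K_i)\le\delta_k$.

Let $w$ be a smooth function of period one, with $|w|\le1$ and $|w'|\le2^{k+1}$, such that $w'=1$ outside a fraction $2^{-k}$ of each period. Applying $w$ coordinatewise, set

$$u_k(F)=p\sum_ic_i(F)\;w\Big(z+p^{-1}\int\phi_i\,dF\Big).$$

Then $|u_k|\le2p$. Choose $p>0$ so small that

$$p\le2^{-k-2},\qquad 2p\sup_{g\in\cup K_i}\|\tilde\psi_g\|_g\le\frac{8^{-k}}2,\qquad\big(2^{k+3}p\max_iN_{\phi_i}\big)^{1/2}+\frac{4p}{\delta_k}\le2^{-k}. \tag{A.8}$$

Let $E_k$ consist of those $g\in K_i$, for some $i$, at which $w'=1$ in both coordinates of $z+p^{-1}\int\phi_i\,dG$. Averaging over $z\in[0,1]$ shows that $z$ can be chosen with $\Pi(E_k)\ge1-3\cdot2^{-k}$. On $E_k\cap K_i$ we have $\nabla u_k(g)=\phi_i$, and therefore $\|R_k(g)\|_g\le8^{-k}$.

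The series $u=\iota+\sum u_k$ converges uniformly, and $|u-\iota|\le1/2$. Define $T$ by (A.5), and let $T_n=T(F_n)$. By (A.6), $T$ is continuous at every point of $\mathcal F$. This gives consistency of $T_n$, and hence of (3.2).

*Step 2. Expansion.*

By the Borel–Cantelli lemma, almost every $g$ belongs to $E_k$ for all large $k$. Let $\mathcal F_\Pi$ be the set of affine images of these $g$. Fix such a $g$, and write $\phi_{k,g}=\nabla u_k(g)$ and $\chi=A_{u(g)}\tilde\psi_g$. Then

$$\|\phi_{k,g}\|_g\le9\cdot8^{-k}\ \text{ for large }k,\qquad\|\nabla U_N(g)-\chi\|_g\to0\ \text{ as }N\to\infty. \tag{A.9}$$

For $g\in E_k$, distinguishing whether or not $d(F^\circ,G)\le\delta_k$ gives

$$|u_k(F^\circ)-u_k(G)|\le\min\Big\{4p,\ 2^{k+1}\Big|\int\phi_{k,g}\,d(F^\circ-G)\Big|\Big\}+\frac{4p}{\delta_k}\,d(F^\circ,G).$$

Insert (A.6) and (A.7), and use $\min(a,x+y)\le x+\sqrt{ay}$ for nonnegative numbers, with $y$ the remainder from (A.7). By (A.8) and (A.9), for all large $k$ and all $\Delta\le\Delta_g$,

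$$|u_k(F^\circ)-u_k(G)|\le2^{k+1}\Big|\int\phi_{k,g}\,d(F-G)\Big|+C_g'2^{-k}\Delta.$$

We use this for $k>N$, and expand the cylinder function $U_N$ by means of (A.7). In (A.5), the coefficient of $\zeta$ then becomes $A_{u(g)}-E_g[\nabla U_N(g)\psi_g^\top]$. It tends to zero as $N\to\infty$, by (A.9). Consequently, for each large fixed $N$, as $\Delta\to0$,

$$\Big|T(F)-T(G)-\int\nabla U_N(g)\,d(F-G)\Big|\le\sum_{k>N}2^{k+1}\Big|\int\phi_{k,g}\,d(F-G)\Big|+\epsilon_N\Delta+o(\Delta), \tag{A.10}$$

where $\epsilon_N\to0$.

*Step 3. Asymptotic linearity and differentiability.*

Take $F=F_n$. Then $\Delta=O_P(n^{-1/2})$ and $E|\sqrt n\int\phi\,d(F_n-G)|\le\|\phi\|_g$. By (A.9), $\sqrt n$ times the sum in (A.10) has expectation $O(4^{-N})$, uniformly in $n$. Letting $n\to\infty$ and then $N\to\infty$ shows that $T_n$ is asymptotically linear with influence function $\chi$.

Next let $F$ have density $f$, and put $H=\|\sqrt f-\sqrt g\|_2\ge\Delta$. We have

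$$\Big|\int\phi\,d(F-G)-2\int(\phi-E_g\phi)\sqrt g\,(\sqrt f-\sqrt g)\Big|\le2N_\phi H^2.$$

So Step 2 remains valid with $H$ in place of $\Delta$, and with $2\int(\phi-E_g\phi)\sqrt g(\sqrt f-\sqrt g)$ in place of $\int\phi\,d(F-G)$. This expression is bounded by $2\|\phi\|_gH$. It follows that

$$T(f)-T(g)=2\int\chi\sqrt g\,(\sqrt f-\sqrt g)+o(H).$$

Thus $T$ has derivative $E_g\chi\dot l$ along every Hellinger differentiable curve through $g$. Since $T(g)=u(g)$, Proposition 3.1 and (2.4) complete the proof. □

PROOF OF THEOREM 3.2: For $\phi\in\mathcal S$, let $u_\phi(F)=\iota+\int\phi\,dF$ if its second coordinate is positive, and let $u_\phi(F)=\iota$ otherwise. Let $T_\phi$ be the standardization (A.5) built from $u_\phi$. At any $g\in\mathcal G$ for which the first case applies, Proposition A.2 shows that $T_\phi(F_n)$ is asymptotically linear, with

$$\chi=\phi-E_g\phi+\big(A_{u_\phi(g)}-E_g[\phi\psi_g^\top]\big)\chi_g,\qquad E_g\chi\psi_g^\top=A_{u_\phi(g)}.$$

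Given $g_*\in\mathcal G$, choose $\phi$ centered under $g_*$ and close to $\tilde\psi_{g_*}$ in $L_2(g_*)$. The quantities $u_\phi(g)$, $J_g$, $E_g\phi\psi_g^\top$, and $\mathrm{Var}_g\phi$ are $\rho$-continuous, and $\chi_g$ is locally bounded. If the approximation is close enough, there is therefore a closed $\rho$-ball about $g_*$, of positive radius, on which the first case applies and

$$(1-\epsilon)E_g\chi\chi^\top\le A_{u_\phi(g)}J_g^{-1}A_{u_\phi(g)}^\top. \tag{A.11}$$

By separability, countably many such balls $K_1,K_2,\dots$, with functions $\phi_1,\phi_2,\dots$, cover $\mathcal G$. Let $j(g)$ be the first index with $g\in K_j$. Define $T(f)=T_{\phi_j}(f)$ with $j=j(f^\circ)$. This is a standardization.

Each $K_j$ is also closed in $\mathcal G$ for the Kolmogorov distance. Indeed, let $g_m\in K_j$ and $d(g_m,g)\to0$ with $g\in\mathcal G$. A subsequence of $\sqrt{g_m}$ converges weakly in $\mathcal H$ and locally uniformly, and the limit must be $\sqrt g$. Weak lower semicontinuity of the norm gives $g\in K_j$.

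Let $\hat\jmath$ be the first index $j$ with $d(F_n^\circ,K_j)\le n^{-1/4}$, or $1$ if there is none. Under $g$ we have $d(F_n^\circ,G)=O_P(n^{-1/2})$, by (A.6). The finitely many sets $K_j$ with $j<j(g)$ are at positive distance from $G$. Hence $\hat\jmath=j(g)$ with probability tending to one.

So $T_n=T_{\phi_{\hat\jmath}}(F_n)$ is asymptotically linear for $T(g)$, with an influence function satisfying (A.11). Proposition 3.1 and (2.4) give efficiency at least $1-\epsilon$. □
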